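# A short proof of the channel coding theorem for balls

Claude

*Autonomous unpublished manuscript*

## Contents

1. The coding function of a ball
2. Greedy algorithms
3. Hardness and the main theorem

Appendix: Covering by other convex shapes

# 1 The coding function of a ball

Suppose that one of $k$ messages is sent in a single use of a channel whose outputs lie in a Euclidean ball, with the dimension part of the input. Fermé [6, Theorem 3.33] proved that the best success probability has a PTAS, but no FPTAS unless $P=NP$. We give a shorter proof of this theorem and of its quantitative forms [6, Theorems 3.30 and 3.31]. The only outside result used is the NP-completeness of *Exact cover by 3-sets*.

The main simplification is in the hardness proof. In [6], the gap comes from classifying the ways in which triples can overlap and finding the smallest enclosing ball of each pattern. Here a single explicit ball handles every pattern, and the resulting gap is larger. For the PTAS, an explicit decoder and a known variance recurrence replace conic duality, the half-space lemma and all computations of smallest balls.

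## 1.1 Definitions

We use the model of [6, Sections 3.2 and 3.5.3]. A *state* is a point of the Euclidean unit ball of $\mathbb R^d$. An *effect* is an affine function $e(w)=b+\langle a,w\rangle$ that is nonnegative on this ball, which means that $\|a\|\le b$. A *measurement* is a finite family of effects whose sum is the constant function $1$. A *channel* is a family of states $W=(W_x)_{x\in X}$, with $|X|=n$.

**Definition 1.1** (Coding function, success probability). For nonempty $S\subseteq X$ and $1\le k\le n$, let

$$f_W(S):=\max_{(e_x)_{x\in S}\text{ measurement}}\ \sum_{x\in S}e_x(W_x),\qquad S(W,k):=\frac1k\max_{1\le|S|\le k}f_W(S).$$

**Definition 1.2** (Radii). Let

$$r(S):=\min_{z\in\mathbb R^d}\max_{x\in S}\|W_x-z\|,\qquad r_k:=\max_{1\le |S|\le k}r(S).$$

Since $r$ is monotone, the last maximum is attained with $|S|=k$. The number $r_k$ is the core-radius denoted $R_{k-1}$ in [2, 6].

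In computational statements, the states have rational coordinates, and $d$ and $k$ belong to the input. Approximating a value $v$ *within a factor* $\theta\le1$ means returning a number in $[\theta v,v]$. A PTAS achieves the factor $1/(1+\epsilon)$ in polynomial time for each fixed $\epsilon>0$. An FPTAS does so in time that is also polynomial in $1/\epsilon$.

**Definition 1.3** (Mean, standard deviation). For a probability distribution $\lambda$ on $S$, let

$$c(\lambda):=\sum_x\lambda_xW_x,\qquad \sigma(\lambda):=\Big(\sum_x\lambda_x\|W_x-c(\lambda)\|^2\Big)^{1/2}.$$

Expanding the squares gives, for every $z\in\mathbb R^d$,

$$\sum_x\lambda_x\|W_x-z\|^2=\sigma(\lambda)^2+\|c(\lambda)-z\|^2.\tag{1}$$

## 1.2 Two bounds

**Property 1.4.** For every distribution $\lambda$ on $S$,

$$1+\sigma(\lambda)\ \le\ f_W(S)\ \le\ 1+r(S).$$

*Proof.* For the upper bound, let $z$ attain $r(S)$. Any measurement $e_x=b_x+\langle a_x,\cdot\rangle$ has $\sum_x b_x=1$ and $\sum_x a_x=0$, so

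$$\sum_xe_x(W_x)=1+\sum_x\langle a_x,W_x-z\rangle\le1+\sum_xb_x\,r(S)=1+r(S).$$

For the lower bound, write $c=c(\lambda)$ and $\sigma=\sigma(\lambda)$. If $\sigma=0$, take the constant effects $e_x=\lambda_x$. Otherwise, put $v_x=(W_x-c)/\sigma$ and

$$e_x(w):=\lambda_x\Big(\frac{1+\|v_x\|^2}{2}+\langle v_x,w\rangle\Big).$$

These are effects because $2\|v_x\|\le1+\|v_x\|^2$. They sum to $1$ because $\sum_x\lambda_xv_x=0$ and $\sum_x\lambda_x\|v_x\|^2=1$. The same two equalities give

$$\sum_xe_x(W_x)=1+\sum_x\lambda_x\langle v_x,c+\sigma v_x\rangle=1+\sigma.\qquad\square$$

# 2 Greedy algorithms

## 2.1 Adding the farthest point

By Property 1.4, a distribution with small support and large variance gives a good code. We build one with a known method: the farthest-point iteration of Bădoiu and Clarkson [1], viewed as the Frank–Wolfe algorithm for the variance, as in Clarkson [4] and Yıldırım [10]. The step size is the standard one [8], and similar bookkeeping of means and variances appears in [11]. We give the analysis in full. Below, $\delta_x$ is the point mass at $x$.

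**Algorithm 1:** Farthest point

> **Input:** a nonempty set $S\subseteq X$ and an integer $m\ge2$
>
> **Output:** a distribution on $S$ supported on at most $m$ elements
>
> 1. Set $\lambda=\delta_x$ for any $x\in S$.
> 2. For $j=2,\dots,m$, choose $x\in S$ maximizing $\|W_x-c(\lambda)\|$ and replace $\lambda$ by $\frac{j}{j+2}\lambda+\frac{2}{j+2}\delta_x$.
> 3. Return $\lambda$.

After step $j$, all weights are integer multiples of $1/((j+1)(j+2))$. By comparing squared distances, the algorithm therefore runs in exact rational arithmetic, in time polynomial in $m$ and the input length.

**Lemma 2.1.** The output of Algorithm 1 satisfies $\sigma(\lambda)\ge\frac{m}{m+2}\,r(S)$.

*Proof.* Write $r=r(S)$. Let $\lambda$ be any distribution on $S$, and let $x\in S$ maximize $D=\|W_x-c(\lambda)\|$. Then $D\ge r$ by the definition of $r$.

For $t\in[0,1]$, the mean of $\lambda'=(1-t)\lambda+t\delta_x$ is at distance $tD$ from $c(\lambda)$ and $(1-t)D$ from $W_x$. By (1),

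$$\begin{aligned}\sigma(\lambda')^2&=(1-t)\big(\sigma(\lambda)^2+t^2D^2\big)+t(1-t)^2D^2\\&=(1-t)\big(\sigma(\lambda)^2+tD^2\big)\ \ge\ (1-t)\big(\sigma(\lambda)^2+tr^2\big).\end{aligned}\tag{2}$$

Hence the standard deviation $\sigma_j$ after step $j$, with $\sigma_1=0$, satisfies

$$\sigma_j^2\ge\frac{j}{j+2}\Big(\sigma_{j-1}^2+\frac{2}{j+2}\,r^2\Big).\tag{3}$$

We prove $\sigma_j\ge\frac j{j+2}r$ by induction on $j\ge2$. By (3), it suffices that $\sigma_{j-1}^2\ge\frac{j-2}{j+2}r^2$. This is trivial for $j=2$. For $j\ge3$, it follows from $\sigma_{j-1}\ge\frac{j-1}{j+1}r$, because $(j-1)^2(j+2)=(j+1)^2(j-2)+4$. $\square$

**Corollary 2.2.** We have $f_W(S)-1=r(S)=\sup_\lambda\sigma(\lambda)$, where $\lambda$ ranges over the distributions on $S$. In particular,

$$S(W,k)=\frac{1+r_k}{k}.$$

*Proof.* Combine Property 1.4 with Lemma 2.1 and let $m\to\infty$. $\square$

Both equalities are known. The first is in [5] for qubits and in [6] for all balls. For the second, see [9, Theorem 1.1(b)].

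## 2.2 The approximation scheme

The split into large and small $k$ follows [6].

**Theorem 2.3.** For balls, both $r_k$ and $S(W,k)$ have a PTAS. It also returns a code and a decoder.

*Proof.* Let $0<\epsilon<1$ and $m=\lceil2/\epsilon\rceil$.

- If $k\ge m$, run Algorithm 1 on $(X,m)$.
- If $k<m$, run it on $(S,m)$ for each of the at most $n^m$ sets $S$ of size $k$, and keep the output of largest variance.

In both cases, the resulting $\lambda$ is supported on at most $k$ elements. Since $r(X)\ge r_k$, Lemma 2.1 and Property 1.4 give

$$\frac{r_k}{1+\epsilon}\le\sigma(\lambda)\le r_k.$$

Take the support of $\lambda$ as the code, and decode as in Property 1.4. The success probability is $(1+\sigma(\lambda))/k$, which is at least $S(W,k)/(1+\epsilon)$ by Corollary 2.2. The only non-rational operation is the final square root giving $\sigma(\lambda)$, which takes time polynomial in the number of bits requested. $\square$

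*Remark.* The support $T$ of the output on $(X,m)$ has $|T|\le m$ and $r(X)\le(1+\frac2m)\,r(T)$. Taking $m=\lceil2/\epsilon\rceil$ recovers the core-set theorem of [1] as used in [6, Theorem 3.30]. Taking $m=k\ge2$ approximates $r_k$, and hence $S(W,k)$, within a factor $1/(1+\frac2k)$ in polynomial time.

## 2.3 The generic greedy algorithm

This subsection is not needed for the main theorem. The generic greedy algorithm starts from a singleton $S_1$, and obtains $S_j$ from $S_{j-1}$ by adding an element that maximizes $f_W$. Its performance on balls is left open in [6, Section 3.5.3]. The recurrence above applies to it as well.

**Corollary 2.4.** For balls and $2\le k\le n$, we have $\frac1k f_W(S_k)\ge\big(1-\frac1{k+2}\big)S(W,k)$.

*Proof.* Let $r=r(X)\le1$. Apply (2) with $S=X$ and $t=\frac2{j+2}$ to any $\lambda$ supported on $S_{j-1}$. Corollary 2.2 and the greedy choice give

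$$r(S_j)\ge r(S_{j-1}\cup\{x\})\ge\sigma(\lambda').$$

Taking the supremum over $\lambda$ shows that the numbers $r(S_j)$ satisfy (3). Thus $r(S_k)\ge\frac k{k+2}r$, and

$$f_W(S_k)\ge1+r-\frac{2r}{k+2}\ge\Big(1-\frac1{k+2}\Big)(1+r).$$

Finally, $1+r\ge 1+r_k=k\,S(W,k)$. $\square$

# 3 Hardness and the main theorem

## 3.1 The reduction

We reduce from the following problem, which is NP-complete [7].

**Problem:** *Exact cover by 3-sets (X3C)*

**Instance:** A set $Q$ of $3q$ elements and a family $C$ of 3-element subsets of $Q$.

**Question:** Can $Q$ be partitioned into members of $C$?

We may assume that $|C|\ge q\ge1$. As in [6], which draws on Çivril and Magdon-Ismail [3], a triple is encoded by its normalized indicator vector. We first apply the standard device of repeating the instance.

Given an integer $s\ge1$, let $(Q',X)$ be the disjoint union of $6s$ copies of $(Q,C)$. Set $k=6sq$, so that $|Q'|=3k$, and define

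$$W_A:=\tfrac1{\sqrt3}\mathbf 1_A\in\mathbb R^{Q'}\qquad(A\in X).$$

These are unit vectors. The linear isometry $w\mapsto(w,w,w)/\sqrt3$ turns all their coordinates into $0$ or $\frac13$ and preserves radii. The reduction outputs these rational images, and we calculate with the $W_A$.

**Lemma 3.1.**

1. If $(Q,C)$ has an exact cover, then $r_k\ge\alpha:=\sqrt{1-\frac1k}$.
2. Otherwise, $r_k\le\beta:=\sqrt{1-\frac1{k-s}}$.

*Proof.* 1. An exact cover in every copy gives $k$ orthonormal states. Their uniform distribution has variance $1-\frac1k$, by (1) with $z=0$. Apply Property 1.4.

2. Let $S$ be any set of $k$ triples, let $U$ be their union, and let $h=3k-|U|$ be the number of uncovered elements. The sizes of the triples add up to $|U|+h$, so at most $h$ elements are covered more than once. Each of the $6s$ copies contains an element that is not covered exactly once. Hence $2h\ge6s$, that is, $|U|\le3(k-s)$.

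Now take the center $z=\frac{\sqrt3}{|U|}\mathbf 1_U$. Every $A\in S$ has $\langle W_A,z\rangle=\|z\|^2=3/|U|$, so

$$\|W_A-z\|^2=1-\frac3{|U|}\le1-\frac1{k-s}.\qquad\square$$

## 3.2 Inapproximability

Theorem 3.31 of [6] states that deciding whether $r_k\ge R$ is NP-hard, as is approximating $r_k$ within a factor $1-\frac1{4k^2}+\epsilon$. Item 1 below contains both statements.

**Theorem 3.2.** For balls, with $d$ and $k$ in the input, the following tasks are NP-hard, even when all states are unit vectors:

1. deciding whether $r_k\ge R$ for a given rational $R$, and approximating $r_k$ within a factor $1-\frac1{2k^2}$;
2. approximating $S(W,k)$ within a factor $1-\frac1{4k^2}$;
3. approximating either quantity within a factor $1-k^{-1-\eta}$, for any fixed $\eta>0$.

*Proof.* Since $\beta<\alpha<1$,

$$\alpha-\beta=\frac{s}{k(k-s)(\alpha+\beta)}>\frac s{2k^2}.$$

Consequently,

$$\beta<\Big(1-\frac s{2k^2}\Big)\alpha\qquad\text{and}\qquad\frac{1+\beta}k<\Big(1-\frac s{4k^2}\Big)\frac{1+\alpha}k.$$

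By Lemma 3.1, an approximation of $r_k$ within a factor $1-\frac s{2k^2}$ exceeds $\beta$ exactly when an exact cover exists. By Corollary 2.2, an approximation of $S(W,k)$ within a factor $1-\frac s{4k^2}$ exceeds $(1+\beta)/k$ in exactly the same cases.

For items 1 and 2, take $s=1$. For the decision problem, use $R=1-\frac1{2(k-1)}$. It lies in $(\beta,\alpha]$ because

$$R^2-\beta^2=\frac1{4(k-1)^2}\le\frac1{k(k-1)}=\alpha^2-\beta^2.$$

For item 3, take $s=(24q)^{\lceil1/\eta\rceil}$, which is polynomial in $q$. Then $k^\eta\ge24q$, so $\frac s{4k^2}=\frac1{24qk}\ge k^{-1-\eta}$. $\square$

*Remark.* Section 2.2 achieves relative error $O(1/k)$ in polynomial time. By item 3, this exponent of $k$ is optimal unless $P=NP$.

**Theorem 3.3** (Fermé [6, Theorem 3.33]). For channels with states in a Euclidean ball, with $d$ and $k$ in the input, $S(W,k)$ has a PTAS. It has no FPTAS unless $P=NP$.

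*Proof.* The PTAS is Theorem 2.3. An FPTAS run with $\epsilon=\frac1{4k^2}$ would perform the second task of Theorem 3.2, and would take polynomial time because $k\le n$. $\square$

# Appendix: Covering by other convex shapes

In [6], balls are reached through an equivalence between a conic program and a covering problem, valid for every state space (Theorems 3.10, 3.11 and 3.14 there). The proof above does not use this equivalence, but it too has a short proof, by the classical cancellation argument for convex sets.

Let $K$ be a closed convex cone in a finite-dimensional real vector space, and let $u$ be a linear form that is positive on $K\setminus\{0\}$. Assume that the compact convex set $\Omega=K\cap u^{-1}(1)$ has more than one point. Note that $K\cap u^{-1}(t)=t\Omega$ for all $t\ge0$. For $u(w)\ge0$, put $\mathcal D(w)=w-u(w)\Omega$.

**Property A.1.** If $u(w),u(\rho)\ge0$, then $\rho-w\in K$ if and only if $\mathcal D(w)\subseteq\mathcal D(\rho)$.

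*Proof.* With $a=u(w)$ and $b=u(\rho)$, the inclusion reads $\rho-w+a\Omega\subseteq b\Omega$.

($\Rightarrow$) The left side lies in $K\cap u^{-1}(b)=b\Omega$.

($\Leftarrow$) Comparing diameters gives $a\le b$. Maximizing any linear form $\ell$ over both sides gives $\ell(\rho-w)\le(b-a)\max_\Omega\ell$. A compact convex set is the intersection of the closed half-spaces containing it, so $\rho-w\in(b-a)\Omega\subseteq K$. $\square$

Fix $\omega\in\Omega$ and let $\Gamma=\omega-\Omega$. Each $\rho$ with $u(\rho)\ge0$ is uniquely of the form $\gamma+r\omega$ with $u(\gamma)=0$ and $r=u(\rho)$, and then $\mathcal D(\rho)=\gamma+r\Gamma$. So, for $W_x\in K$, minimizing $u(\rho)$ subject to $\rho-W_x\in K$ for all $x$ is the same as minimizing $r$ subject to $\mathcal D(W_x)\subseteq\gamma+r\Gamma$ for all $x$. This is [6, Theorem 3.14 and Corollary 3.17].

For $W_x\in\Omega$, taking $w=W_x-\omega$ gives

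$$\gamma+(r+1)\omega-W_x\in K\iff W_x-\omega\in\gamma+r\Gamma.$$

The two objectives are $r+1$ and $r$, so optimal solutions correspond. This is [6, Theorems 3.10 and 3.11].
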